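\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sos}{\texttt{<SOS>}}

\title{One Scan for Two Levels: A Short Proof of the\\ Embedding Bound for Bilevel Positional Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He et al.\ (2024) showed that a Transformer with Bilevel Positional Encoding (BiPE) can represent any two-level automaton with state sets $Q_1,\dots,Q_k$ using embedding size $O(k^2+\sum_i|Q_i|^2)$. Their proof runs one prefix scan inside segments and another across segments, and rests on five lemmas. We give a self-contained proof with one scan and two short lemmas, in the same model and with the same asymptotic depth and widths. The transition matrix of \emph{every} substring has a small factorization, and these factorizations multiply, so the scan can ignore segment boundaries. The proof allows all positional parameters to be zero. The same bound therefore holds with absolute positional encoding, or with none.
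\end{abstract}

\section{Introduction}

A text that is cut into segments can be read at two levels: token by token inside a segment, and segment by segment across the text. \citet{he} built BiPE on this observation. They modeled such texts by Bi-NFAs, automata that can move between their state sets $Q_1,\dots,Q_k$ only on a separator. Their main theorem says that a log-precision Transformer with BiPE represents any Bi-NFA with embedding size $O(D)$, where
\[
D=k^2+\sum_{i=1}^k|Q_i|^2 .
\]
It uses $O(\log N)$ layers for inputs of length at most $N$. Storing a full transition matrix would take $(\sum_i|Q_i|)^2$ coordinates, which can be far more than $D$.

Their proof also has two levels. One module multiplies transition matrices within each segment, addressing tokens by the intra-segment encoding. A connecting layer turns each result into a $k\times k$ matrix held by the separator. A second module multiplies these matrices, using the inter-segment encoding. Each module has its own test for addresses that fall out of range. Five lemmas support the construction, four of them quoted from \citet{feng}.

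We show that one level is enough, because of two observations.
\begin{itemize}
\item The matrix of any substring is either block diagonal or of the form $LPAR$. Here $L$ and $R$ are block diagonal, $P$ is fixed, and $A$ is supported on $k$ rows and columns. These forms take $O(D)$ bits and are closed under multiplication.
\item With key $(\frac1{s+1},\frac1s)$ at position $s$, a single head sends each position $t$ to $\max(t-h,1)$, for any chosen offset $h$. Attention to the start token supplies both reciprocals. An address that is out of range lands on the start token, which holds the identity matrix.
\end{itemize}
The second module, the connecting layer, both range tests and the approximate multiplication of reals are then unnecessary. One lemma about MLPs and one about attention remain, and we prove both. The argument also covers words that end in the middle of a segment.

\section{Related Work}

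We know of no proof of the Bi-NFA bound other than that of \citet{he}. Our tools come from two neighboring lines of work.

\subsection{Prefix Scans for Automata}

Simulating an automaton by parallel prefix products is classical \citep{ladner}, and we use the doubling scan of \citet{hillis}. \citet{liu} implemented such a scan in a Transformer for deterministic automata. \citet{rizvi} obtained embedding size $O(|Q|^2)$ for weighted automata with state set $Q$. \citet{merrill} obtained the same size for NFAs without positional encoding, and noted that their scan extends to other associative operations. Their weights are independent of $N$, unlike ours, but they use hard attention, masked layer normalization and a seven-layer division routine. The constructions of \citet{saunshi} for groups and \citet{brosamle} for regular languages use lower precision, with embedding size growing as $\log N$. None of these statements gives the bound $O(D)$.

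Absorbing segment boundaries into an associative operation is a familiar device in parallel programming \citep{blelloch}. In particular, our rule \eqref{eq:product} has the same four cases as the rule of \citet{steele} for splitting a string into words. What matters for Bi-NFAs is that everything between the first and last separators collapses to $k^2$ bits.

\subsection{Addressing and Logic in Transformers}

\citet{kazemnejad} recover the position $t$ from uniform causal attention to a start token, which yields $1/t$. The closest precedent for our addressing lemma is the lookup of \citet[Appendix C]{strobl}. Its keys are a reciprocal position and its square, with the square supplied as a positional encoding. Using two consecutive reciprocals avoids the square. Sharpening a softmax, rounding approximate bits with two neurons, evaluating Boolean formulas and cancelling a residual connection are standard techniques; see \citet{yanghard,cookbook}.

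\section{Method}

Section~\ref{sec:setting} fixes the model, Section~\ref{sec:codes} describes what each position stores, and Section~\ref{sec:theory} states the theorems.

\subsection{Automata and Transformers}\label{sec:setting}

\textbf{NFA.} Let $(Q,\Sigma,\delta,q_0,F)$ be a nondeterministic finite automaton. For a word $u$, let $M(u)$ be the Boolean $Q\times Q$ matrix whose $(q,q')$ entry is $1$ when $u$ can lead from $q$ to $q'$. Products of such matrices are Boolean. Thus $M(uv)=M(u)M(v)$, and $u$ is accepted exactly when row $q_0$ of $M(u)$ has a $1$ in a column of $F$.

\textbf{Bi-NFA.} In a Bi-NFA, $Q$ is partitioned into sets $Q_1,\dots,Q_k$ with start states $q_i^*\in Q_i$, and $q_0\in Q^*=\{q_1^*,\dots,q_k^*\}$. There is a separator $\#\in\Sigma$, and every $q\in Q_i$ satisfies
\[
\delta(q,a)\subseteq Q_i\quad(a\ne\#),\qquad \delta(q,\#)\subseteq Q^* .
\]

\textbf{Transformer with BiPE.} We use the setting of the proof in \citet[Appendix A]{he}: a start token, causal softmax attention, GeLU activation, absolute encoding within segments, and T5 biases between segments. The input is $w_1\cdots w_n$, where $w_1=\sos$ and $n\le N$. Suppose that position $t$ is the $j(t)$-th token of segment $i(t)$. Its vector $x_t\in\mathbb R^d$ starts as the embedding of $w_t$ plus $e_{j(t)}$. A layer applies the two updates
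\begin{align*}
x_t&\leftarrow x_t+\sum_{s\le t}\alpha_{ts}W_Vx_s,
&&\alpha_{ts}\propto\exp\bigl(\langle W_Qx_t,W_Kx_s\rangle+r_{\min(i(t)-i(s),K)}\bigr),\\
x_t&\leftarrow x_t+W_2\,g(W_1x_t+b),
&&g(z)=z\Phi(z),
\end{align*}
where $\Phi$ is the standard normal distribution function. Zero weights switch either update off. The vectors $e_j$ and scalars $r_0,\dots,r_K$ are parameters, chosen along with the weights. The Transformer \emph{represents} an automaton up to length $N$ if a designated coordinate of the final $x_n$ exceeds $1/2$ exactly when $w_2\cdots w_n$ is accepted. Its \emph{embedding size} is $d$.

\subsection{Codes for Substrings}\label{sec:codes}

Call a Boolean $Q\times Q$ matrix \emph{local} if it vanishes outside $\bigcup_iQ_i\times Q_i$, and \emph{global} if it vanishes outside $Q^*\times Q^*$. Let $P=M(\#)$, and let $J$ be the diagonal indicator matrix of $Q^*$. The Bi-NFA conditions say that $M(a)$ is local for $a\neq\#$ and that $PJ=P$.

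\textbf{Codes.} A \emph{code} is either a local matrix $B$, with \emph{value} $B$, or a triple $(L,A,R)$ with $L,R$ local and $A$ global, with value $LPAR$. The start token has code $I$, a letter $a\ne\#$ has code $M(a)$, and the separator has code $(I,J,I)$. We store a type bit and the entries of $L,A,R$ that may be nonzero. A code $B$ uses the slots of $L$ and leaves the others zero. This takes at most $2D+1$ bits.

\textbf{Multiplication.} Define
\begin{equation}\label{eq:product}
\begin{aligned}
B\circ B'&=BB',\\
B\circ(L',A',R')&=(BL',\,A',\,R'),\\
(L,A,R)\circ B'&=(L,\,A,\,RB'),\\
(L,A,R)\circ(L',A',R')&=(L,\,ARL'PA',\,R').
\end{aligned}
\end{equation}
The right sides are codes, since products of local matrices are local, and a product that begins and ends with global matrices is global. In each line the value of the result is the product of the two values, by associativity.

\subsection{Theoretical Analysis}\label{sec:theory}

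\citet{he} pair their upper bound with a lower bound for general NFAs. We include it for completeness. Its counting proof is theirs.

\begin{theorem}[Lower bound for NFAs]\label{thm:lower}
For every $T$ there is an NFA with $T$ states such that any Transformer with absolute positional encoding and $p$-bit coordinates that represents it on three-letter words has $d\ge T^2/p$. At constant precision, $d=\Omega(T^2)$.
\end{theorem}

\begin{theorem}[Upper bound for Bi-NFAs]\label{thm:upper}
For every Bi-NFA and every $N\ge2$, a Transformer with BiPE and embedding size $O(D)$ represents the Bi-NFA up to length $N$. It has $O(\log N)$ layers, one head per layer, and $O(H)$ hidden units per MLP, where $H=k^3+\sum_i|Q_i|^3$. It uses $O(\log(ND))$-bit numbers, and all its parameters $e_j$ and $r_i$ can be taken to be zero. The implied constants are absolute.
\end{theorem}

Both proofs are in Appendix~\ref{app}. Theorem~\ref{thm:upper} contains Theorem 3.2 of \citet{he}, along with the resource bounds of its proof. For a given automaton the precision is $O(\log N)$. Their Boolean matrix products likewise use on the order of $H$ hidden units, and form sums as large as the matrix dimensions.

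Suppose that $k$ and all $|Q_i|$ are $O(\sqrt T)$, where $T=|Q|$. \citet{he} read the two theorems as a gap between $T^2$ for absolute encoding and $T^{3/2}$ for BiPE. However, our network is also a Transformer with absolute encoding, and its embedding size is $O(T^{3/2})$. There is no conflict with Theorem~\ref{thm:lower}, whose automaton has no partition into small blocks. The saving in these bounds comes from the structure of the automaton. This does not bear on the experimental benefits of BiPE.

\section{Conclusion and Future Directions}

The embedding bound for Bi-NFAs follows from a single scan over factored transition matrices, and holds without positional encoding. We leave open whether BiPE has a provable advantage under a tighter budget. Our attention weights grow polynomially with $N$, so a bound on the size of the weights is one natural restriction to study.

\begin{thebibliography}{99}

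\bibitem[Blelloch(1990)]{blelloch}
Blelloch, G.~E. Prefix sums and their applications. Technical Report CMU-CS-90-190, Carnegie Mellon University, 1990.

\bibitem[Br\"osamle \& Eckstein(2026)]{brosamle}
Br\"osamle, M. and Eckstein, S. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. In \emph{ICML}, 2026. arXiv:2605.18079.

\bibitem[Feng et~al.(2023)]{feng}
Feng, G., Zhang, B., Gu, Y., Ye, H., He, D., and Wang, L. Towards revealing the mystery behind chain of thought: A theoretical perspective. In \emph{NeurIPS}, 2023.

\bibitem[He et~al.(2024)]{he}
He, Z., Feng, G., Luo, S., Yang, K., Wang, L., Xu, J., Zhang, Z., Yang, H., and He, D. Two stones hit one bird: Bilevel positional encoding for better length extrapolation. In \emph{ICML}, PMLR 235:17858--17876, 2024. arXiv:2401.16421.

\bibitem[Hillis \& Steele(1986)]{hillis}
Hillis, W.~D. and Steele, G.~L. Data parallel algorithms. \emph{Communications of the ACM}, 29(12):1170--1183, 1986.

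\bibitem[Kazemnejad et~al.(2023)]{kazemnejad}
Kazemnejad, A., Padhi, I., Ramamurthy, K.~N., Das, P., and Reddy, S. The impact of positional encoding on length generalization in transformers. arXiv:2305.19466, 2023.

\bibitem[Ladner \& Fischer(1980)]{ladner}
Ladner, R.~E. and Fischer, M.~J. Parallel prefix computation. \emph{Journal of the ACM}, 27(4):831--838, 1980.

\bibitem[Liu et~al.(2023)]{liu}
Liu, B., Ash, J.~T., Goel, S., Krishnamurthy, A., and Zhang, C. Transformers learn shortcuts to automata. In \emph{ICLR}, 2023. arXiv:2210.10749.

\bibitem[Merrill \& Sabharwal(2025)]{merrill}
Merrill, W. and Sabharwal, A. A little depth goes a long way: The expressive power of log-depth transformers. In \emph{NeurIPS}, 2025. arXiv:2503.03961.

\bibitem[Rizvi et~al.(2024)]{rizvi}
Rizvi, M., Lizaire, M., Lacroce, C., and Rabusseau, G. Simulating weighted automata over sequences and trees with transformers. arXiv:2403.09728, 2024.

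\bibitem[Saunshi et~al.(2025)]{saunshi}
Saunshi, N., Dikkala, N., Li, Z., Kumar, S., and Reddi, S.~J. Reasoning with latent thoughts: On the power of looped transformers. arXiv:2502.17416, 2025.

\bibitem[Steele(2009)]{steele}
Steele, G.~L. Organizing functional code for parallel execution; or, foldl and foldr considered slightly harmful. Invited talk, \emph{ICFP}, 2009.

\bibitem[Strobl et~al.(2024)]{strobl}
Strobl, L., Angluin, D., Chiang, D., Rawski, J., and Sabharwal, A. Transformers as transducers. arXiv:2404.02040, 2024.

\bibitem[Yang et~al.(2024)]{yanghard}
Yang, A., Strobl, L., Chiang, D., and Angluin, D. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.

\bibitem[Yang et~al.(2025)]{cookbook}
Yang, A., Watson, C., Xue, A., Bhattamishra, S., Llarena, J., Merrill, W., Dos Santos Ferreira, E., Svete, A., and Chiang, D. The transformer cookbook. arXiv:2510.00368, 2025.

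\end{thebibliography}

\appendix

\section{Proofs}\label{app}

\subsection{Technical Lemmas}

A \emph{Boolean step} simultaneously overwrites some coordinates of a bit vector. Each new bit is an OR of terms, and each term is an AND of at most three old bits or their negations. An empty OR is $0$. The \emph{size} of the step is the total number of terms and overwritten coordinates.

\begin{lemma}[Boolean steps]\label{lem:bool}
Two MLP updates, with $O(m)$ hidden units and weights of magnitude $O(m)$, perform any Boolean step of size $m$. If the inputs are within $1/12$ of their bits, the outputs are within $1/100$ of theirs. Other coordinates are unchanged.
\end{lemma}

\begin{proof}
Since $g(z)-g(-z)=z$, two hidden units cancel the old content of a coordinate, so an MLP update can overwrite it. Put $C=800m$ and $\sigma(z)=g(Cz+1)-g(Cz)$. Chebyshev's inequality gives $|g(z)-\max(z,0)|=|z|\Phi(-|z|)\le 1/(2|z|)$. For $|z|\ge1/4$, the numbers $Cz$ and $Cz+1$ have the same sign and magnitude at least $C/8$. Hence
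\[
|\sigma(z)-\mathbb I[z>0]|\le 8/C=1/(100m)\qquad(|z|\ge1/4).
\]
Read the negation of $x$ as $1-x$, and evaluate a term $y_1\wedge\dots\wedge y_\ell$ as $\sigma(y_1+\dots+y_\ell-\ell+\frac12)$. The argument is at least $1/4$ if the term is true and at most $-1/4$ otherwise. The first MLP overwrites each output coordinate with the sum $S$ of its terms, which is within $1/100$ of the number of true terms. The second overwrites $S$ with $\sigma(S-\frac12)$.
\end{proof}

\begin{lemma}[Looking back]\label{lem:shift}
Suppose that each $x_t$ contains $1$, $\frac1t$ and $\frac1{t+1}$, and that all $r_i$ are zero. For each integer $1\le h\le N$, there is a head with parameters of magnitude $O(N^6)$ in which every position $t\le N$ gives attention at least $99/100$ to position $\max(t-h,1)$.
\end{lemma}

\begin{proof}
Write $\tau=t-h$. Take the key $(\frac1{s+1},\frac1s)$ and the query $\frac{3N^5}{t}(2\tau+3,\,1-2\tau)$. The query is linear in $1$ and $1/t$, because $\tau/t=1-h/t$. The score is $3N^5f(s)/t$, where
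\[
f(s)=\frac{2\tau+3}{s+1}-\frac{2\tau-1}{s},
\qquad
f(s+1)-f(s)=\frac{4(\tau-s)-2}{s(s+1)(s+2)} .
\]
The difference is positive for $s<\tau$ and negative for $s\ge\tau$. For $1\le s<t$ its magnitude is at least $2/t^3$. So the score at $\max(\tau,1)$ exceeds every other score by at least $6N^5/t^4\ge6N$. The other positions receive total attention at most $Ne^{-6N}<1/100$.
\end{proof}

\subsection{Proofs of Main Theorems}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof, following \citet{he}]
Take states $1,\dots,T$, with $1$ initial and $T$ accepting. Let every Boolean $T\times T$ matrix $X$ be a letter, with $M(X)=X$. Writing $E_{ij}$ for the matrix units, the word $E_{1i}\,X\,E_{jT}$ is accepted exactly when $X_{ij}=1$. Distinct letters must therefore have distinct token embeddings, so $2^{dp}\ge2^{T^2}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

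Each position holds a code for a window of tokens ending there, and each round doubles the window.

\begin{proof}
\textbf{Token Embeddings.} Set all $e_j$ and $r_i$ to zero. The embedding of $w_t$ consists of the constant $1$, the indicator $\beta_t$ of $\sos$, the code $c_t$ of $w_t$, a workspace of $O(D)$ zeros, and two further zero coordinates. The first two layers fill these last two coordinates. A head with scores $0$ and values $\beta_s$ writes $\frac1t$. A head with scores $\beta_s\ln2$ and values $\beta_s/2$ writes $\frac1{t+1}$.

\medskip\noindent\textbf{The Scan.} For $h=1,2,4,\dots$ with $h<N$, perform the round
\[
c_t\leftarrow c_{\max(t-h,1)}\circ c_t
\]
at all positions at once. Put $M_s=M(w_s)$ for $s\ge2$ and $M_s=I$ for all integers $s\le1$. We claim that before the round with offset $h$, the value of $c_t$ is $M_{t-h+1}\cdots M_t$. This holds for $h=1$. If it holds for $h$, the left factor has value $M_{t-2h+1}\cdots M_{t-h}$. This includes the case $t-h<1$, where both that product and the value of $c_1$ are $I$. Since $\circ$ multiplies values, the claim follows for $2h$. After $\lceil\log_2N\rceil$ rounds, $c_n$ has value $M(w_2\cdots w_n)$.

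\medskip\noindent\textbf{One Round.} The head of Lemma~\ref{lem:shift}, with values $c_s$, adds the left factor into the empty workspace. Next, compute the right sides of all four lines of \eqref{eq:product} in the workspace. A product of two local matrices, or of two global matrices, is one Boolean step with at most $D$ outputs and $H$ terms. For the remaining product, write
\[
ARL'PA'=AYA',\qquad Y=J(RL')P .
\]
The matrix $Y$ is global. Since $P$ is fixed, its $(q_i^*,q_j^*)$ entry is an OR of at most $|Q_i|$ entries of $RL'$. So $Y$ takes one step with at most $k|Q|\le\sum_i(k^2+|Q_i|^2)\le H$ terms. A last step clears the workspace and writes into $c_t$ the line selected by the two type bits. Each of its terms involves these two bits and at most one candidate bit. By Lemma~\ref{lem:bool}, a round takes $O(1)$ layers, $O(D)$ coordinates and $O(H)$ hidden units.

\medskip\noindent\textbf{Output.} For a code $B$, take row $q_0$ of $B$. For a triple, take row $q_0$ of $L$ and multiply it by $P$, $A$ and $R$ in turn. Choose between the two rows by the type bit, and take the OR over $F$. These are $O(1)$ Boolean steps with at most $|Q|\le D$ outputs each. They have size $O(H)$, as $P$ has at most $k|Q|$ nonzero entries.

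\medskip\noindent\textbf{Errors and Precision.} Suppose that a round starts with all code and workspace coordinates within $1/50$ of their bits, as is true initially. After attention the error is at most $\frac1{50}+\frac1{50}+\frac1{100}<\frac1{12}$. The three terms come from the old workspace, the copied values and the misplaced attention. By Lemma~\ref{lem:bool}, in exact arithmetic the round ends with error at most $1/100$.

Now allow an error $\varepsilon$ in each weight and each arithmetic operation. All dimensions, weights and intermediate values are at most $(ND)^{O(1)}$, with softmax evaluated as usual by first subtracting the largest score. Both $g$ and softmax are Lipschitz. Hence the output of any $O(1)$ consecutive layers moves by at most $(ND)^{O(1)}\varepsilon$. This applies to the two reciprocals, which are never rewritten, and then to each round and to the output steps. For a large enough absolute constant $\gamma$, the choice $\varepsilon=(ND)^{-\gamma}$ keeps the added error below $1/100$. Each round then ends within $1/50$ again, so errors do not accumulate, and the output is within $1/50$ of the correct bit. Thus $O(\log(ND))$ bits suffice.
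\end{proof}

\begin{remark}
\citet{he} prove their theorem for T5 biases and mention ALiBi and RoPE as extensions, without proof. The last paragraph tolerates an error $\varepsilon$ in every attention score. Our network therefore also works with inter-segment ALiBi whose slope is a small enough inverse polynomial in $ND$. It works with inter-segment RoPE if one rotation plane has such a frequency, since all our queries and keys fit in one plane. We make no claim for arbitrary prescribed slopes or frequencies.
\end{remark}

\end{document}
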